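\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\tr}{Tr}
\def\cA{\mathcal A}
\def\cN{\mathcal N}
\def\cT{\mathcal T}
\def\cX{\mathcal X}
\def\df{\mathbb F}
\def\Pab{P_{\mathrm{abort}}}
\def\Eab{E_{\mathrm{abort}}}
\def\Hlin{H_{\mathrm{lin}}}

\begin{document}

\title{\large\bfseries Capacity and abort exponent of perfect privacy amplification\\ against finite-memory quantum attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Privacy amplification by linear hashing is dual to coding over classical-quantum (CQ) channels, and under this duality a perfectly secret key corresponds to a zero-error code. This makes perfect secrecy look exceptional. Here I show that it is not, provided the extractor may be nonlinear and may abort. Let the raw key be i.i.d.\ with distribution $P$, and let the eavesdropper apply the same unknown finite-memory operation to successive blocks of it, retaining $b>0$ qubits per symbol. Then deterministic extractors achieve exactly zero leakage, with vanishing abort probability, at every rate below $H(P)-2b$ and at no rate above it. I find the optimal exponent of the abort probability at all rates. Classical storage costs only $b$. At rates between $H(P)-2b$ and $H(P)-b$, two-universal hashing of the typical strings has the optimal security exponent in the collision measure.

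For a known memoryless CQ source, perfect secrecy is possible at a positive rate precisely when the eavesdropper's states are linearly dependent. The K\"orner entropy of their linear matroid is an achievable rate. For almost every choice of $d$-dimensional states this rate is optimal to within $0.0861$ bits, and it is exactly optimal if the alphabet splits into $d^2$ equally likely classes. The extractors are obtained from the sunflower lemma.
\end{abstract}

\section{Introduction}
In privacy amplification, Alice hashes a string $X^n$ to a shorter key which should be uniform and independent of a quantum system held by Eve. For a memoryless source and rates below the conditional entropy, the distance to an ideal key can be made exponentially small in $n$. Hayashi gave a lower bound on the exponent~\cite{hayashi}, and Li, Yao, and Hayashi showed that it is tight at high rates~\cite{lyh}. For recent results in trace distance, see~\cite{rt,rc}. Renes used Hayashi's bound to prove the random coding bound for classical-quantum (CQ) channels~\cite{renes}. His argument rests on an identity between the security of a linear extractor and the error probability of a linear code on a dual channel~\cite{duality}. He also observed that the low-rate security exponent thereby inherits the combinatorial character of low-rate coding.

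On the coding side, the extreme case of that combinatorics is the zero-error capacity~\cite{lovasz,dalai}. What is its counterpart in privacy amplification? For linear extractors duality gives the answer: the key is perfectly secret if and only if the dual code never errs. This requires the dual channel to have orthogonal outputs, which almost no source provides. However, the oldest perfect extractors are of another kind. Those of von Neumann~\cite{vn} and Elias~\cite{elias} produce exactly uniform bits from a coin of unknown bias, and they do so by rejecting some inputs. Key distribution protocols are allowed to abort in any case. So I ask: at what rate can an extractor which rarely aborts produce a key that is \emph{exactly} independent of quantum side information?

If Alice does not know the attack, Eve must be restricted in some way, since otherwise she could compute and store one bit of the key. I consider attacks which repeat the same finite-memory operation along the string and retain $b>0$ qubits per symbol. For an i.i.d.\ raw key with distribution $P$, I show that the optimal exponent of the abort probability at key rate $R>0$ is
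\begin{equation}
\label{eq:exponent}
\Eab(R)=\sup_{\alpha>1}\tfrac{\alpha-1}{\alpha}\big(H_\alpha(P)-2b-R\big)\,.
\end{equation}
There is no critical rate, and the capacity is $\max\{0,H(P)-2b\}$. By comparison, vanishing leakage is possible up to $H(P)-b$~\cite{renner}. If Eve's storage is classical, $2b$ is replaced by $b$. Thus perfect secrecy costs no rate against stored bits, while it doubles the cost of stored qubits. A similar factor of two separates exact from approximate encryption of quantum states~\cite{amtw,hlsw}.

Two further results complete the picture. Between $H(P)-2b$ and $H(P)-b$, the optimal security exponent in the collision measure is $H(P)-b-R$. So when $H(P)>2b$, the exponent rises to $b$ as the rate is lowered and then jumps to infinity. Moreover, the factor of two is not due to Alice's ignorance of the attack. Suppose each symbol consists of $\ell$ uniform bits and Eve holds a state of $b\leq\ell/2$ qubits that depends on it. For almost every choice of these states, known to Alice and however weakly correlated with the symbol, the capacity is exactly $\ell-2b$.

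Several earlier results are close to these. Without side information, the problem is that of Elias. When Eve learns a limited number of the raw bits, perfect secrecy is provided by resilient functions~\cite{bbr,chor}. For classical side information and \emph{randomized} maps, linear dependence is the known criterion for disclosing something about $X$ in perfect privacy~\cite{cmm,rg}. Knill, Laflamme, and Viola used Tverberg's theorem to find disjoint sets with a common convex combination, in order to construct quantum codes~\cite{klv}. These last two approaches use real weights. An extractor has no private randomness with which to implement them, so we need disjoint sets with equal \emph{unweighted} sums. The idea of obtaining such sets from a sunflower is due to Erd\H os and S\'ark\"ozy~\cite{es}. It yields the optimal rate here because of the improved sunflower bounds of Alweiss, Lovett, Wu, and Zhang~\cite{alwz,bcw}.

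Section~\ref{sec:setup} fixes the model and collects two simple bounds. The main result is proven in Section~\ref{sec:main}, apart from a one-shot statement which is deferred to Section~\ref{sec:oneshot}. Section~\ref{sec:collision} treats rates above the capacity, and Section~\ref{sec:known} treats known sources and returns to the comparison with zero-error coding.

\section{Mathematical setup}
\label{sec:setup}
\subsection{Extractors which may abort}
Throughout, $\cX$ is an alphabet of $N\geq2$ letters, $P$ is a distribution on $\cX$ with smallest probability $p_{\min}>0$, and logarithms are base two. All quantum systems are finite-dimensional. For a positive function $w$ on $\cX$, write $w^n(x^n)=\prod_iw(x_i)$ and
\begin{equation}
D_\alpha(P,w)=\tfrac1{\alpha-1}\log\sum_xP(x)^\alpha w(x)^{1-\alpha}\,.
\end{equation}
Its limit as $\alpha\to1$ is $D(P,w)=\sum_xP(x)\log\frac{P(x)}{w(x)}$. The R\'enyi entropy is $H_\alpha(P)=-D_\alpha(P,1)$.

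Alice's string is distributed according to $P^n$, and Eve holds the state $\varphi(x^n)$ when it takes the value $x^n$. An \emph{extractor} is a function $f:\cX^n\to\{1,\dots,M\}\cup\{\perp\}$ with $M\geq2$, where $\perp$ denotes a public abort. Let $\Pab(f)$ be the probability of $\perp$, and define
\begin{equation}
\omega_m=\sum_{x^n:f(x^n)=m}P^n(x^n)\,\varphi(x^n)\,,\qquad
\varepsilon(f)=\max_{m,m'}\|\omega_m-\omega_{m'}\|_1\,.
\end{equation}
We call $\varepsilon(f)$ the \emph{leakage}, and $f$ \emph{perfect} if $\varepsilon(f)=0$. In that case the key is exactly uniform and independent of Eve's system, conditional on not aborting. A public random seed would not help, since the extractor would have to be perfect for every value of the seed.

Our extractors treat each type class separately, and their abort probability is bounded as follows. Suppose that, for every $x^n$, the extractor aborts on at most $\Lambda/w^n(x^n)$ strings of the same type as $x^n$. Then for all $\alpha>1$,
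\begin{equation}
\label{eq:abortbound}
\Pab(f)\leq(n+1)^N\big(\Lambda\,2^{nD_\alpha(P,w)}\big)^{\frac{\alpha-1}\alpha}\,.
\end{equation}
Indeed, there are at most $(n+1)^N$ types, and the type class $\cT$ of $x^n$ contributes at most
\begin{equation}
P^n(x^n)\min\Big\{|\cT|,\frac\Lambda{w^n(x^n)}\Big\}\leq\Lambda^{\frac{\alpha-1}\alpha}\Big(|\cT|\,P^n(x^n)^\alpha\,w^n(x^n)^{1-\alpha}\Big)^{\frac1\alpha}\,.
\end{equation}
The quantity in parentheses is at most $2^{n(\alpha-1)D_\alpha(P,w)}$.

\subsection{Finite-memory attacks}
Fix a \emph{storage rate} $b>0$ and put $d_k=\lfloor2^{bk}\rfloor$. An \emph{attack of order $k$} consists of a workspace $S$ of dimension $k$, an initial state $\sigma_S$, and for each $u\in\cX^k$ a quantum channel $\cN_u$ from $S$ to $SE$, where $E$ has dimension $d_k$. Eve divides $x^n$ into $t=\lfloor n/k\rfloor$ blocks $u_1,\dots,u_t$ and ignores the remainder. She applies $\cN_{u_1},\dots,\cN_{u_t}$ in turn to the workspace, and keeps $SE_1\cdots E_t$. We say that her storage is \emph{classical} if the output $E$ of each $\cN_u$ is dephased in a fixed basis.

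The order is arbitrary, but it does not grow with $n$. Leaving the workspace idle in a pure state gives memoryless uses of any CQ channel from $\cX^k$ to $E$.

\subsection{Witnesses}
Secrecy is a linear condition on the $\omega_m$, so it can be tested with operators that do not belong to any measurement. We use this in the manner of Lov\'asz's bound~\cite{lovasz}.

\begin{lemma}
\label{lem:witness}
Let $\Gamma$ be a Hermitian operator such that $F(x^n)=\tr[\Gamma\varphi(x^n)]$ is nonnegative for all strings. If $f(x^n)\neq\perp$, then
\begin{equation}
M\big(P^n(x^n)F(x^n)-\varepsilon(f)\|\Gamma\|_\infty\big)\leq\mathbb E\,F(X^n)\,.
\end{equation}
\end{lemma}
\begin{proof}
For $m=f(x^n)$ we have $\tr[\Gamma\omega_m]\geq P^n(x^n)F(x^n)$. Any other $\tr[\Gamma\omega_{m'}]$ is smaller by at most $\varepsilon(f)\|\Gamma\|_\infty$. The sum of all $M$ of them is at most $\mathbb E\,F(X^n)$.
\end{proof}

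A \emph{label attack} is specified by a function $g$ on $\cX^k$ and linearly independent states $\tau_y$, one for each value $y$ of $g$. For each block $u$, Eve stores $\tau_{g(u)}$. A $d$-dimensional system accommodates $d^2$ labels, or $d$ if it is classical. Choose Hermitian $\Gamma_y$ with $\tr[\Gamma_y\tau_{y'}]=\delta_{yy'}$, and let $\gamma$ bound their norms. For $\Gamma=\Gamma_{y_1}\otimes\dots\otimes\Gamma_{y_t}$, the function $F$ is the indicator of the label string $y^t$. Write $P(x^n|y^t)$ for the probability of $x^n$ given its own label string. Lemma~\ref{lem:witness} then shows that
\begin{equation}
\label{eq:mustabort}
\text{if }\ \varepsilon(f)\gamma^t\leq\tfrac12p_{\min}^n\,,\ \text{ then $f$ aborts on every $x^n$ with }\ P(x^n|y^t)>\tfrac2M\,.
\end{equation}
In effect, Alice must behave as though Eve could read the labels.

\section{Main result: The abort exponent at all rates}
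\label{sec:main}

\begin{theorem}
\label{thm:main}
Fix a storage rate $b>0$ and a key rate $R>0$, and define $\Eab(R)$ by \eqref{eq:exponent}.
\begin{enumerate}
\item There are extractors $f_n$ with $M=\lceil2^{nR}\rceil$ and integers $k_n\to\infty$, depending only on $N$, $b$, and $R$, with the following property. For every $P$, the extractor $f_n$ is perfect against all attacks of order at most $k_n$, and
\begin{equation}
\liminf_{n\to\infty}\big[-\tfrac1n\log\Pab(f_n)\big]\geq\Eab(R)\,.
\end{equation}
\item Fix $P$, and let $f_n$ be any extractors with $M\geq2^{nR}$. Suppose that against each attack of finite order their leakage is $O(2^{-cn})$ for every $c>0$. Then
\begin{equation}
\limsup_{n\to\infty}\big[-\tfrac1n\log\Pab(f_n)\big]\leq\Eab(R)\,,
\end{equation}
and $\Pab(f_n)\to1$ if $R>H(P)-2b$.
\end{enumerate}
For attacks with classical storage, both statements hold with $b$ in place of $2b$.
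\end{theorem}

\begin{proof}
The construction has two steps. We first express secrecy against all attacks as a finite list of integer equations, and then solve these equations.

Consider an attack of order $k$. Let $e_z$ and $e_y$ run over the matrix units of $S$ and $E$, and expand $\sigma_S=\sum_z\sigma(z)e_z$ and $\cN_u[e_z]=\sum_{z',y}\nu(u,z,z',y)\,e_{z'}\otimes e_y$. The coefficient of $e_{z_t}\otimes e_{y_1}\otimes\dots\otimes e_{y_t}$ in $\varphi(x^n)$ is
\begin{equation}
\label{eq:polynomial}
\sum_{z_0,\dots,z_{t-1}}\sigma(z_0)\prod_{i=1}^t\nu(u_i,z_{i-1},z_i,y_i)\,.
\end{equation}
Regard this as a polynomial in the $\ell_k=k^2+N^kk^4d_k^2$ indeterminates $\sigma(\cdot)$ and $\nu(\cdot)$. Its degree is at most $n+1$, so there are at most $(n+2)^{\ell_k}$ possible monomials. Its coefficients are integers between $0$ and $k^{2t}\leq4^n$, and they depend on $x^n$ but not on the attack. The number of matrix elements is $k^2d_k^{2t}\leq k^22^{2bn}$.

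It suffices to consider large $n$. Let $k_n$ be the largest $k$ with $\ell_k\leq\sqrt n$. Collect the coefficients of all the polynomials \eqref{eq:polynomial}, for all $k\leq k_n$, into one integer vector $v(x^n)$. Its length is at most $2^{2bn+O(\sqrt n\log n)}$. If two sets of strings have the same sum of $v(x^n)$, then they have the same sum of $\varphi(x^n)$ under every attack of order at most $k_n$. The following lemma, proven in the next section, supplies such sets.

\begin{lemma}
\label{lem:partition}
There is an absolute constant $c_1$ with the following property. Let $\cT$ be a nonempty finite set, let $v:\cT\to\{0,\dots,B\}^K$ with $B,K\geq1$, and let $M\geq2$. Then there are disjoint, possibly empty sets $\cA_1,\dots,\cA_M\subseteq\cT$ such that $\sum_{x\in\cA_m}v(x)$ does not depend on $m$ and
\begin{equation}
\Big|\cT\setminus\bigcup_m\cA_m\Big|\leq c_1\,MK\log^2(4B|\cT|)\,.
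\end{equation}
\end{lemma}

Apply the lemma to each type class in $\cX^n$. Let $f_n$ output $m$ on each of the sets $\cA_m$ and abort elsewhere. Every $P^n$ is constant on type classes, so $\omega_m$ does not depend on $m$ and $f_n$ is perfect. At most $2^{n(R+2b)+o(n)}$ strings of each type lead to an abort. The first statement now follows from \eqref{eq:abortbound} with $w=1$.

For the second statement, put $R'=R+2b$. We first find a distribution $Q$ with $H(Q)\leq R'$ and $D(Q,P)\leq\Eab(R)$. If $R'\geq H(P)$, take $Q=P$. Otherwise, let $a$ be the number of most likely letters and consider $Q_\alpha\propto P^\alpha$. Direct calculation gives
\begin{equation}
D(Q_\alpha,P)=\tfrac{\alpha-1}\alpha\big(H_\alpha(P)-H(Q_\alpha)\big)\,.
\end{equation}
As $\alpha$ runs from $1$ to $\infty$, the entropy $H(Q_\alpha)$ moves continuously from $H(P)$ to $\log a$. If $R'>\log a$, take the $Q_\alpha$ of entropy $R'$. If $R'\leq\log a$, take a distribution of entropy $R'$ on the most likely letters. Its divergence is $H_\infty(P)-R'$, the limit of the expression in \eqref{eq:exponent} as $\alpha\to\infty$.

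Since $R'>0$ and entropy is strictly concave, for any $\delta>0$ we can perturb $Q$ so that it is rational, $H(Q)<R'$, and $D(Q,P)\leq\Eab(R)+\delta$. Let $k$ be a large multiple of the denominators of $Q$, and let $\cT\subseteq\cX^k$ be its type class. Define a label attack by distributing $\cT$ evenly among $d_k^2-1$ labels and giving the last label to all other blocks. Each of the former labels is shared by at most
\begin{equation}
\label{eq:L}
L=\big\lceil|\cT|/(d_k^2-1)\big\rceil
\end{equation}
blocks. As $|\cT|\leq2^{kH(Q)}$ and $R>0$, we have $L<2^{kR}$ for large $k$. If all blocks of $x^n$ lie in $\cT$, then $P(x^n|y^t)\geq L^{-t}p_{\min}^k$, which exceeds $2/M$ for large $n$. The condition on the leakage in \eqref{eq:mustabort} also holds for large $n$, so $\Pab(f_n)\geq P^k(\cT)^t$. Hence
\begin{equation}
\limsup_{n\to\infty}\big[-\tfrac1n\log\Pab(f_n)\big]\leq-\tfrac1k\log P^k(\cT)\leq D(Q,P)+\tfrac Nk\log(k+1)\,.
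\end{equation}
Taking $k\to\infty$ and then $\delta\to0$ gives the bound on the exponent.

If $R>H(P)-2b$, pick $\delta>0$ with $H(P)+\delta<R'$, and construct the label attack instead from the typical set
\begin{equation}
\label{eq:typical}
\cT=\big\{u\in\cX^k:|\log P^k(u)+kH(P)|\leq k\delta\big\}\,.
\end{equation}
It has at most $2^{k(H(P)+\delta)}$ elements, and its probability tends to one as $k\to\infty$. For large $k$, therefore,
\begin{equation}
\label{eq:smallentropy}
H(X^k|g(X^k))\leq\log L+\big(1-P^k(\cT)\big)k\log N<kR\,.
\end{equation}
By the law of large numbers, $P(X^n|Y^t)>2/M$ with probability tending to one. Thus $\Pab(f_n)\to1$.

For classical storage, only the $d_k$ diagonal matrix units of $E$ occur in \eqref{eq:polynomial}, and $d_k$ labels are available in the converse. The rest of the argument is unchanged.
\end{proof}

The construction is compatible with information reconciliation. Suppose Bob holds memoryless quantum side information $B^n$. By the compression bound of~\cite[Section 5]{renes}, he can recover $X^n$ with exponentially small error from a public syndrome of any rate $R_{\mathrm{DC}}>H(X|B)$. Apply Lemma~\ref{lem:partition} to the strings of each given type and syndrome. The key is then perfectly secret even given the syndrome, and the number of rejected strings grows by at most a factor $2^{nR_{\mathrm{DC}}}$. So Alice and Bob can agree on a key with zero leakage at any rate below $I(X{:}B)-2b$. I do not claim that this last rate is optimal.

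\section{One-shot partition bound}
\label{sec:oneshot}
We now prove Lemma~\ref{lem:partition}. A \emph{sunflower with $M$ petals} is a collection of $M$ distinct sets, any two of which have the same intersection. That intersection is the core, and removing it from each set leaves the petals. We use the bound of~\cite{alwz} in the form given by Bell, Chueluecha, and Warnke.

\begin{theorem}[Theorem 1 of \cite{bcw}]
\label{thm:sunflower}
There is a constant $c_0\geq1$ such that, for all integers $M,s\geq2$, every family of at least $(c_0M\log s)^s$ distinct $s$-element sets contains a sunflower with $M$ petals.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:partition}]
Put $\beta=\log(4B|\cT|)\geq2$ and $s=\lceil K\beta\rceil\leq2K\beta$. We take $c_1=4c_0$. If $s>|\cT|$, empty sets satisfy the claim. Otherwise $\log s\leq\beta$, and the sum of $v$ over an $s$-element set takes at most $(sB+1)^K\leq2^{K\beta}\leq2^s$ different values.

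Begin with all $\cA_m$ empty, and suppose that $j\geq2c_0Ms\log s$ elements of $\cT$ are still unassigned. They have at least $(j/s)^s$ subsets of size $s$. Hence at least
\begin{equation}
\Big(\frac j{2s}\Big)^s\geq(c_0M\log s)^s
\end{equation}
of these subsets have the same sum. By Theorem~\ref{thm:sunflower}, some $M$ of them form a sunflower. The petals are disjoint, and they are nonempty because the sets are distinct and of equal size. They also have equal sums, since the same core was removed from each set. Adding the $m$th petal to $\cA_m$ therefore keeps the $M$ sums equal. Repeat until fewer than $2c_0Ms\log s\leq4c_0MK\beta^2$ elements are unassigned.
\end{proof}

The strength of Theorem~\ref{thm:sunflower} matters here. The original bound of Erd\H os and Rado has $s$ in place of $\log s$. It would leave roughly $MK^2$ elements unassigned and give only the rate $H(P)-4b$.

\section{The security exponent above the capacity}
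\label{sec:collision}
Between $H(P)-2b$ and $H(P)-b$, Theorem~\ref{thm:main} rules out superexponentially small leakage. We can find the optimal exponent exactly in the collision measure. Let $\rho$ be Eve's average state, put $\bar\omega=\frac1M\sum_m\omega_m$, and define
\begin{equation}
\chi(f)=M\sum_{m=1}^M\big\|\rho^{-1/4}(\omega_m-\bar\omega)\rho^{-1/4}\big\|_2^2\,,
\end{equation}
with inverses taken on the support. For an extractor which never aborts, $\log(1+\chi)$ is the sandwiched R\'enyi relative entropy of order two between the actual and ideal states. The first part of the next theorem is the usual leftover hashing calculation~\cite{renner}. The new part is the converse.

\begin{theorem}
\label{thm:collision}
Let $b>0$ and $\max\{0,H(P)-2b\}<R<H(P)-b$.
\begin{enumerate}
\item Abort if $P^n(x^n)>2^{-nH(P)+n^{2/3}}$, and otherwise apply a random two-universal hash function with $M=2^{nR+o(n)}$ values. Then $\Pab\to0$, and $\mathbb E\chi\leq2^{-n(H(P)-b-R)+o(n)}$ against each attack of finite order.
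\item For every $\eta>0$ there is an attack of finite order such that, for all large $n$, every extractor with $M\geq2^{nR}$ and $\Pab\leq\frac12$ has $\chi\geq2^{-n(H(P)-b-R+\eta)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $a(x^n)=P^n(x^n)\rho^{-1/4}\varphi(x^n)\rho^{-1/4}$. These operators are positive, so their inner products are nonnegative. Two-universality then gives $\mathbb E\chi\leq M\sum\tr[a(x^n)^2]$, where the sum is over the accepted strings. For any state $\varphi$ supported within the support of $\rho$, we have $\tr[\varphi\rho^{-1/2}\varphi\rho^{-1/2}]\leq\tr[\varphi^2\rho^{-1}]\leq\tr[\varphi\rho^{-1}]$. Hence
\begin{equation}
\mathbb E\chi\leq M\,2^{-nH(P)+n^{2/3}}\operatorname{rank}\rho\,.
\end{equation}
The rank is at most $k2^{bn}$, and $\Pab\to0$ by Chebyshev's inequality.

For the converse we use a label attack whose states are nearly orthonormal as operators. Fix $\delta\in(0,1)$ with $2\delta<b$ and $H(P)+\delta<R+2b$, and take $k$ large. Let $d$ be the largest power of two with $d+1\leq d_k$, so that $d\geq2^{bk}/4$. There are $d$ mutually unbiased bases in $\mathbb C^d$~\cite{wf}. Select $d/2$ vectors from each, and let $\tau_y$ be the resulting $d^2/2$ projectors. Writing $J_j$ for the $j\times j$ all-ones matrix, their Gram matrix is
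\begin{equation}
\label{eq:gram}
\big(\tr[\tau_y\tau_{y'}]\big)_{y,y'}=I+\tfrac1dJ_{d^2/2}-\tfrac1d\,I_d\otimes J_{d/2}\geq\tfrac12I\,.
\end{equation}

List the labels basis by basis, and assign them cyclically to the elements of the typical set $\cT$ in \eqref{eq:typical}. All other blocks receive the label $*$, whose state occupies one further dimension orthogonal to $\mathbb C^d$. The bound \eqref{eq:smallentropy} still holds for large $k$, now with $L=\lceil2|\cT|/d^2\rceil$. The set $\cT$ is divided into $\lceil2|\cT|/d\rceil$ groups, within each of which the states are orthogonal. Since $d\leq2^{kH(P)}$, it follows that
\begin{equation}
\label{eq:flat}
\sum_{u\in\cT}P^k(u)\tau_{g(u)}\leq2^{-k(H(P)-\delta)}\Big(\frac{2|\cT|}d+1\Big)I\leq\lambda I\,,\qquad\lambda=\frac{3\cdot2^{2k\delta}}d\,.
\end{equation}
We may also assume that $2\lambda\leq1$ and $P^k(\cT)>1-\delta$.

Let $p(m,y^t)$ be the joint probability of key $m$ and label string $y^t$, and put $\bar p(y^t)=\frac1M\sum_mp(m,y^t)$. Let $|y^t|$ be the number of labels other than $*$. Eve's states lie in orthogonal sectors, indexed by the positions of $*$. In a sector with $j$ other labels, $\rho\leq\lambda^jI$ by \eqref{eq:flat}, and the Gram matrix of the product states is at least $2^{-j}I$ by \eqref{eq:gram}. Therefore
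\begin{equation}
\label{eq:chilower}
\chi\geq M\sum_{m,y^t}(2\lambda)^{-|y^t|}\big(p(m,y^t)-\bar p(y^t)\big)^2\,.
\end{equation}

Call $x^n$ \emph{good} if $|y^t|\geq(1-\delta)t$, $P^n(x^n)\geq2^{-n(H(P)+\delta)}$, and $P(x^n|y^t)\geq2^{1-nR}$. By the law of large numbers and \eqref{eq:smallentropy}, the good strings have probability at least $\frac34$ for large $n$. Those which are also accepted have probability at least $\frac14$. If $(m,y^t)$ arises from such a string, then
\begin{equation}
p(m,y^t)\geq P^n(x^n)\geq\tfrac2M\Pr[Y^t=y^t]\geq2\bar p(y^t)\,.
\end{equation}
The corresponding square in \eqref{eq:chilower} is thus at least $\frac14p(m,y^t)2^{-n(H(P)+\delta)}$. Summing over these pairs gives
\begin{equation}
\chi\geq\tfrac1{16}\,2^{-n(H(P)+\delta-R)}(2\lambda)^{-(1-\delta)t}\,.
\end{equation}
Finally, $-\frac1k\log(2\lambda)\geq b-2\delta-\frac5k$. Choosing $\delta$ small and then $k$ large completes the proof.
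\end{proof}

The attack does not depend on the extractor. The converse therefore applies equally to seeded families whose average abort probability tends to zero, since most seeds then have $\Pab\leq\frac12$. In particular, over a prime alphabet the modified Toeplitz matrices used in~\cite{renes}, combined with the abort rule above, attain the optimal collision exponent throughout this range of rates.

\section{Bounds for known memoryless sources}
\label{sec:known}
Now let Alice know the source $\rho_{XE}=\sum_xP(x)|x\rangle\langle x|\otimes\varphi(x)$, with $\varphi(x^n)=\bigotimes_i\varphi(x_i)$. Define $C_0(\rho)$ as the supremum of the rates of perfect extractors with $\Pab\to0$, or as zero if there are none.

Call a set of letters \emph{independent} if the corresponding family of states is linearly independent. Call $w:\cX\to(0,\infty)$ \emph{admissible} if its sum over every independent set is at most one, and define
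\begin{equation}
\Hlin(\rho)=\sup_{w\ \text{admissible}}\big[-D(P,w)\big]\,.
\end{equation}
By the antiblocking identity of~\cite{cklms}, this equals the minimum of $-\sum_xP(x)\log a(x)$ over the convex hull of the indicator functions of independent sets. It is thus K\"orner's graph entropy, with linear independence in place of independence in a graph. We will only need the definition.

\begin{theorem}
\label{thm:known}
For every CQ source $\rho_{XE}$, we have $C_0(\rho)\geq\Hlin(\rho)$. Moreover, $C_0(\rho)>0$ if and only if the states $\varphi(x)$ are linearly dependent.

Conversely, fix $P$ and a dimension $d\geq2$. For Lebesgue almost every choice of $d$-dimensional states,
\begin{equation}
\label{eq:generic}
C_0(\rho)\leq\min_{g:\cX\to\{1,\dots,d^2\}}H(X|g(X))\leq\Hlin(\rho)+0.0861\,.
\end{equation}
If $\cX$ can be split into $d^2$ classes of equal probability, then $C_0(\rho)=\Hlin(\rho)=H(P)-2\log d$ for almost every choice of states.
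\end{theorem}

\begin{proof}
Let $w$ be admissible. Go through the letters in order of decreasing weight, keeping each one whose state is not in the span of those already kept. The resulting set $\mathcal B$ is independent, so $\sum_{y\in\mathcal B}w(y)\leq1$. Furthermore, $\varphi(x)=\sum_{y\in\mathcal B}a(x,y)\varphi(y)$, where $a(x,y)=0$ unless $w(y)\geq w(x)$.

Fix a type class, on which $w^n$ takes some value $\theta$. For $x^n$ in this class, the expansion of $\varphi(x^n)$ involves only those $y^n\in\mathcal B^n$ with $w^n(y^n)\geq\theta$, and there are at most $1/\theta$ of them. The coefficient $\prod_ia(x_i,y_i)$ depends only on the joint type of $x^n$ and $y^n$. Let $v(x^n)$ be the zero-one vector which indicates that joint type for each such $y^n$. Its length is at most $(n+1)^{N^2}/\theta$, and equal sums of $v$ imply equal sums of $\varphi$. Applying Lemma~\ref{lem:partition} to every type class gives a perfect extractor to which \eqref{eq:abortbound} applies with $\Lambda=M\operatorname{poly}(n)$. Thus
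\begin{equation}
\liminf_{n\to\infty}\big[-\tfrac1n\log\Pab\big]\geq\sup_{\alpha>1}\tfrac{\alpha-1}\alpha\big(-D_\alpha(P,w)-R\big)\,,
\end{equation}
which is positive whenever $R<-D(P,w)$.

If the states are linearly dependent, every independent set omits a letter. Then $w=P/(1-p_{\min})$ is admissible, and $\Hlin(\rho)>0$. If they are linearly independent, so are their tensor products. Sums over disjoint sets can then agree only if the sets are empty, and a perfect extractor always aborts.

For the converse, fix $n$ and $f$. The conditions $\omega_m=\omega_{m'}$ are polynomial equations on the affine space of $N$-tuples of Hermitian matrices of unit trace. Either they hold identically, or they hold only on a set of measure zero. There are countably many pairs $(n,f)$. So for almost every choice of states, any extractor which is perfect for that choice is perfect for \emph{all} choices. In particular, it is perfect against each label attack with $k=1$ and at most $d^2$ labels. By \eqref{eq:mustabort} and the law of large numbers, $\Pab\to1$ at rates above $H(X|g(X))$. This is the first inequality in \eqref{eq:generic}. The second is an estimate of Cicalese, Gargano, and Vaccaro~\cite{cgv}, derived in the present notation in Appendix~\ref{sec:huffman}.

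Finally, the constant $w=1/d^2$ is always admissible, so $\Hlin(\rho)\geq H(P)-2\log d$. When $g(X)$ is uniform on $d^2$ values, this equals the upper bound $H(X|g(X))$.
\end{proof}

Let us compare this with what duality gives. Take $\cX=\df_q$ for a prime $q$, let $\zeta=e^{2\pi i/q}$, and put $\hat\varphi(z)=\sum_xP(x)\zeta^{zx}\varphi(x)$. By Fourier inversion, a surjective linear extractor is perfect if and only if $\bigotimes_i\hat\varphi(z_i)=0$ for every nonzero $z^n$ in its row space. In other words, the row space must be a zero-error code for the graph in which $z$ and $z'$ are confusable when $\hat\varphi(z-z')\neq0$. This is the zero-error case of the duality in~\cite{renes,duality}. For almost every source with $d\geq2$ the graph is complete, and its Shannon capacity is zero. Yet $C_0(\rho)>0$ as soon as $q>d^2$. The abort cannot be dispensed with for these sources. If $g$ gives one letter a label of its own, Lemma~\ref{lem:witness} forces an abort on the string which repeats that letter.

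On the exceptional set of sources, zero-error coding can take over again. Let $X$ be uniform on $\df_5$, and let $\varphi(x)$ be the projector onto $(|0\rangle+\zeta^x|1\rangle)/\sqrt2$. Then $\hat\varphi(z)$ vanishes exactly for $z=\pm2$, so the graph is the pentagon. The extractor $x_1+2x_2$ is perfect and has rate $\frac12\log5$. For the converse, the operators $\Gamma_x=2\varphi(x)-(1-\cos\frac\pi5)I$ satisfy
\begin{equation}
\tr[\Gamma_x\varphi(x')]=\cos\tfrac{2\pi(x-x')}5+\cos\tfrac\pi5\geq0\,.
\end{equation}
Using $\bigotimes_i\Gamma_{x_i}$ in Lemma~\ref{lem:witness}, for any accepted string $x^n$, gives
\begin{equation}
M\leq\Big(\frac{5\cos\frac\pi5}{1+\cos\frac\pi5}\Big)^n=5^{n/2}\,.
\end{equation}
Hence $C_0(\rho)=\frac12\log5$, which is Lov\'asz's value and exceeds $\Hlin(\rho)=\log\frac53$. Almost every perturbation of the five states, however small, lowers the capacity to between $\log\frac54$ and $\frac25$.

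\section{Discussion}
Against finite-memory attacks of a given storage rate, we have determined the capacity and the abort exponent of perfect privacy amplification. In this model the cost of perfect secrecy is set by the dimension of the space of operators in which Eve's states lie, whereas the cost of approximate secrecy is set by the dimension of her Hilbert space. For a generic known source, the capacity is governed by linear dependence among her states, and not by the confusability graph of the dual channel.

Three questions remain. The first is whether $C_0=\Hlin$ for almost every source with an arbitrary prior, that is, whether the gap of $0.0861$ bits can be closed. The second is whether Theorem~\ref{thm:collision} also holds for the squared purified distance. The third is to find extractors with a simple algebraic description, since those given here come from a counting argument.

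\appendix
\section{Nearly balanced labels}
\label{sec:huffman}
Here we prove the second inequality in \eqref{eq:generic} by Huffman merging, following~\cite{cgv}. It holds for every choice of $d$-dimensional states. If $N\leq d^2$, take $g$ injective and $w=P$. Otherwise, start from singleton classes and repeatedly merge the two least likely, until $d^2$ classes remain. These define $g$. Let $\lambda_j$ be their probabilities and $\mu$ the smallest.

After two classes of probabilities $p\leq p'$ are merged, every class has probability at least $p'$. So $p'\leq\mu$, and each merged class has probability at most $2\mu$. Call a final class \emph{light} if $\lambda_j\leq2\mu$, and let $\theta$ be the mean probability of the light classes. The other classes are singletons. Put $w(x)=P(x)$ on those singletons and $w(x)=\theta$ elsewhere. The former weights exceed $\theta$, so any $d^2$ letters have total weight at most one. Hence $w$ is admissible.

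Let $V=\lambda_j/\mu$ for a uniformly random light class, and let $\bar v=\theta/\mu$ be its mean. The light classes have total probability at most one, and $V\log V\leq2(V-1)$ on $[1,2]$ by convexity. Therefore
\begin{equation}
H(X|g(X))+D(P,w)=\sum_{j\ \text{light}}\lambda_j\log\frac{\lambda_j}\theta\leq\frac{\mathbb E[V\log V]}{\bar v}-\log\bar v\leq2-\frac2{\bar v}-\log\bar v\,.
\end{equation}
The righthand side is largest at $\bar v=2\ln2$, where it equals $1-\log e+\log\log e<0.0861$.

\begin{thebibliography}{99}
\small
\bibitem{hayashi} M.~Hayashi, ``Precise evaluation of leaked information with secure randomness extraction in the presence of quantum attacker'', Commun. Math. Phys. \textbf{333}, 335 (2015).
\bibitem{lyh} K.~Li, Y.~Yao, and M.~Hayashi, ``Tight exponential analysis for smoothing the max-relative entropy and for quantum privacy amplification'', IEEE Trans. Inf. Theory \textbf{69}, 1680 (2023).
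\bibitem{rt} B.~Regula and M.~Tomamichel, ``Rethinking quantum smooth entropies: Tight one-shot analysis of quantum privacy amplification'', arXiv:2603.04493 (2026).
\bibitem{rc} B.~Regula and H.-C.~Cheng, ``Sharp one-shot bounds and optimal exponents of universal randomness extraction'', arXiv:2611.33270 (2026).
\bibitem{renes} J.~M.~Renes, ``Tight lower bound on the error exponent of classical-quantum channels'', arXiv:2407.11118 (2024).
\bibitem{duality} J.~M.~Renes, ``Duality of channels and codes'', IEEE Trans. Inf. Theory \textbf{64}, 577 (2018).
\bibitem{lovasz} L.~Lov\'asz, ``On the Shannon capacity of a graph'', IEEE Trans. Inf. Theory \textbf{25}, 1 (1979).
\bibitem{dalai} M.~Dalai, ``Lower bounds on the probability of error for classical and classical-quantum channels'', IEEE Trans. Inf. Theory \textbf{59}, 8027 (2013).
\bibitem{vn} J.~von Neumann, ``Various techniques used in connection with random digits'', Natl. Bur. Stand. Appl. Math. Ser. \textbf{12}, 36 (1951).
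\bibitem{elias} P.~Elias, ``The efficient construction of an unbiased random sequence'', Ann. Math. Stat. \textbf{43}, 865 (1972).
\bibitem{renner} R.~Renner, ``Security of quantum key distribution'', PhD thesis, ETH Z\"urich (2005), arXiv:quant-ph/0512258.
\bibitem{amtw} A.~Ambainis, M.~Mosca, A.~Tapp, and R.~de Wolf, ``Private quantum channels'', Proc. 41st FOCS, 547 (2000).
\bibitem{hlsw} P.~Hayden, D.~Leung, P.~W.~Shor, and A.~Winter, ``Randomizing quantum states: Constructions and applications'', Commun. Math. Phys. \textbf{250}, 371 (2004).
\bibitem{bbr} C.~H.~Bennett, G.~Brassard, and J.-M.~Robert, ``Privacy amplification by public discussion'', SIAM J. Comput. \textbf{17}, 210 (1988).
\bibitem{chor} B.~Chor, O.~Goldreich, J.~H\aa stad, J.~Friedman, S.~Rudich, and R.~Smolensky, ``The bit extraction problem or $t$-resilient functions'', Proc. 26th FOCS, 396 (1985).
\bibitem{cmm} F.~P.~Calmon, A.~Makhdoumi, and M.~M\'edard, ``Fundamental limits of perfect privacy'', Proc. IEEE ISIT, 1796 (2015).
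\bibitem{rg} B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy'', IEEE J. Sel. Areas Inf. Theory \textbf{2}, 177 (2021).
\bibitem{klv} E.~Knill, R.~Laflamme, and L.~Viola, ``Theory of quantum error correction for general noise'', Phys. Rev. Lett. \textbf{84}, 2525 (2000).
\bibitem{es} P.~Erd\H os and A.~S\'ark\"ozy, ``Arithmetic progressions in subset sums'', Discrete Math. \textbf{102}, 249 (1992).
\bibitem{alwz} R.~Alweiss, S.~Lovett, K.~Wu, and J.~Zhang, ``Improved bounds for the sunflower lemma'', Ann. of Math. \textbf{194}, 795 (2021).
\bibitem{bcw} T.~Bell, S.~Chueluecha, and L.~Warnke, ``Note on sunflowers'', Discrete Math. \textbf{344}, 112367 (2021).
\bibitem{wf} W.~K.~Wootters and B.~D.~Fields, ``Optimal state-determination by mutually unbiased measurements'', Ann. Phys. \textbf{191}, 363 (1989).
\bibitem{cklms} I.~Csisz\'ar, J.~K\"orner, L.~Lov\'asz, K.~Marton, and G.~Simonyi, ``Entropy splitting for antiblocking corners and perfect graphs'', Combinatorica \textbf{10}, 27 (1990).
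\bibitem{cgv} F.~Cicalese, L.~Gargano, and U.~Vaccaro, ``Bounds on the entropy of a function of a random variable and their applications'', IEEE Trans. Inf. Theory \textbf{64}, 2220 (2018).
\end{thebibliography}

\end{document}
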